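# Longest Increasing Subsequences under Continual Observation: Differential Privacy without Multiplicative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Known mechanisms that privately track the length of the longest increasing subsequence (LIS) of a stream of length $m$ incur either multiplicative error or additive error polynomial in $m$. We show that neither is necessary. The LIS of every prefix, or of a sliding window, can be released with $\varepsilon$-differential privacy and purely additive error $O(\log^2 m/\varepsilon)$. This is the optimal error for continual counting.

More generally, we determine the cost of tracking the largest union of $k$ increasing subsequences over $r$ window lengths. Under approximate privacy, the optimal worst-case error is $\widetilde\Theta(\sqrt{kr}/\varepsilon)$ once $m$ is polynomially large in $kr/\varepsilon$. In particular, tracking all window lengths requires polynomial error, although for counting it is free.

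We also release the entire patience sorting table with polylogarithmic error. Finally, we give a pure-private $(1\pm\gamma)$-approximation in space $\widetilde O(\sqrt{m/\gamma}+1/(\varepsilon\gamma^2))$ whose additive error does not depend on $\gamma$.

## 1 Introduction

The length of the longest increasing subsequence is a basic measure of how sorted a data stream is. Given updates $e_1,\dots,e_m$, let $F_t$ be this length for the first $t$ updates. Patience sorting computes $F_t$ exactly, and Gopalan, Jayram, Krauthgamer and Kumar [GJKK07] approximate it within a factor $1-\gamma$ in space $\widetilde O(\sqrt{m/\gamma})$.

**Differential privacy and continual release.** In the continual observation model [DNPR10, CSS11], a mechanism publishes an estimate after each update, and the whole sequence of estimates must hide any single update. For a running count, the binary tree mechanism achieves polylogarithmic additive error. Nonlinear statistics can be much harder. Even the maximum of several counters, which is monotone and has sensitivity one, can require error $\widetilde\Omega(m^{1/3})$ [JRSS23].

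The usual remedy is to allow multiplicative error. Gogate, Tomashevsky and Zhou [GTZ26] give a black-box transformation that privatizes tunable streaming algorithms for monotone statistics, and LIS is one of its three main applications. They obtain error $\gamma F_t+\widetilde O(1/(\varepsilon\gamma))$, improving the $O(\log m)$ approximation factor of Bonomi and Xiong [BX16].

This guarantee is about $\sqrt{F_t}$ for the best choice of $\gamma$, however much memory is available. Since LIS is a maximum over exponentially many counts, one might expect some polynomial loss to be inherent. We therefore ask:

> *Does privacy force multiplicative error on the longest increasing subsequence, or is that error needed only to save space?*

### 1.1 Main Result

It is needed only to save space. We prove this for a family of statistics containing LIS. Let $G_k(D,I)$ be the largest size of a union of $k$ increasing subsequences of the stream $D$ within an interval $I$ of positions. Let $I_t^W=[\max\{1,t-W+1\},t]$ be the window of length $W$ ending at time $t$. Thus $F_t=G_1(D,I_t^m)$.

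**Theorem 1.1.** *Fix $k\ge1$ and a set $\mathcal W\subseteq[m]$ of $r$ window lengths. There is a mechanism that estimates $G_k(D,I_t^W)$ at each time $t$, for every $W\in\mathcal W$, with the following guarantees.*

1. **Privacy.** *The transcript is $(\varepsilon,\delta)$-differentially private.*
2. **Accuracy.** *With probability $1-\beta$, all estimates have additive error*
$$O\Big(\frac{kr}{\varepsilon}\log m\,\log\frac m\beta\Big)\ \text{ if }\delta=0,\qquad O\Big(\frac{\sqrt{kr}}{\varepsilon}\log m\sqrt{\log\frac m\beta\,\log\frac1\delta}\Big)\ \text{ if }\delta>0.$$
3. **Space.** *It uses $O(r\log m)$ words beyond those needed to compute the exact values.*

For the prefix LIS, the dependence on $m$ is optimal up to a constant factor (Corollary 4.1). The factor $\sqrt{kr}$ is optimal up to logarithms, even for mechanisms that see the stream in advance.

**Theorem 1.2.** *There is a constant $C$ such that the following holds for every $(\varepsilon,\varepsilon/30)$-differentially private mechanism on an alphabet of size at least $m$.*

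1. *If $m\ge C(kr)^4/\varepsilon$, there is a set of $r$ window lengths, independent of the mechanism, for which tracking $G_k$ with success probability $9/10$ requires error $\Omega\big(\varepsilon^{-1}\sqrt{kr/\log(2r)}\big)$.*
2. *If $m\ge Ck^3/\varepsilon$, tracking $G_k$ on prefixes with success probability $9/10$ requires error $\Omega(\sqrt k/\varepsilon)$.*

Many window lengths are thus expensive. In contrast, arbitrarily many cutoffs on the *values* cost only logarithmic factors. For letters in $[n]$, let $h_t(v)$ be the LIS of the first $t$ updates restricted to letters at most $v$. The table $h_t$ encodes all the pile tops of patience sorting.

**Theorem 1.3.** *There is an $\varepsilon$-differentially private mechanism that releases a table $\tilde h_t$ at each time $t$ such that, with probability $1-\beta$,*
$$\max_{t,v}|\tilde h_t(v)-h_t(v)|=O\Big(\frac1\varepsilon\log^2m\,\log n\,\log\frac{mn}\beta\Big).$$

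Our last result keeps the optimal additive term in sublinear space.

**Theorem 1.4.** *For every $\gamma\in(0,1]$ there is a mechanism with the following guarantees.*

1. **Privacy.** *The transcript is $\varepsilon$-differentially private.*
2. **Accuracy.** *With probability $1-\beta$, it estimates every $F_t$ within $\gamma F_t+O(\varepsilon^{-1}\log m\log(m/\beta))$.*
3. **Space.** *It uses $\widetilde O\big(\sqrt{m/\gamma}+1/(\varepsilon\gamma^2)\big)$ words.*

For $\gamma\ge(\varepsilon^2m)^{-1/3}$, this is the non-private space of [GJKK07] up to logarithmic factors. It is also at most the bound $\widetilde O(\sqrt m/(\sqrt\varepsilon\gamma))$ of [GTZ26] whenever that bound is sublinear.

### 1.2 Applications

Section 4 derives the optimal error for LIS, and guarantees for the distance to monotonicity and for the rows of the Robinson–Schensted shape. It also shows that releasing the LIS of all windows requires error $\widetilde\Omega(m^{1/8})$. Theorems 1.3, 1.4 and 1.2 are proved in Appendices A, B and C, respectively.

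### 1.3 Framework Overview

Draw an increasing subsequence as a monotone curve in the plane. As a window slides, optimal curves can be chosen to move in one direction, so each passes a given point only once. We deduce that an update affects $G_k$ during at most $k$ intervals of time. The increments of $G_k$ therefore have small total sensitivity, and tree noise suffices.

**The whole table.** One update can change which pile is modified at many later steps, so we cannot treat the table's increments in the same way. Instead, we restart patience sorting from tables that have already been published. The dynamics do not amplify errors, and restarting along dyadic intervals uses each update only $O(\log m)$ times.

**Approximation sensitivity.** A black-box analysis must allow a $\gamma$-approximation to move by about $\gamma F_t$ between neighboring streams. We round the table so that it moves by only $1+F_t\sqrt{\gamma/m}$. Rounding errors accumulate over time, but the gap between neighboring executions does not.

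**Lower bounds.** We build a word in which one letter affects $G_1,\dots,G_k$ in any prescribed pattern. We place copies of this word in a grid where optimal subsequences follow digital lines. The length of a window selects the slope of a line. Its position selects the offset and the number of subsequences that follow the line. Accurate answers then permit a reconstruction attack.

### 1.4 Related Work

**Differential privacy under continual observation.** Song et al. [SLM+18] added noise to the increments of graph statistics, and Fichtenberger, Henzinger and Ost [FHO21] combined this idea with the tree mechanism. Theorem 1.1 uses their template; its new ingredient is the sensitivity bound. Tight lower bounds for counting were recently proved in [BDL26, HL26].

**Geometric thresholding.** Sparse vector with geometric thresholds appears in [FHO21, GTZ26, LWY26], and we use it for large values in Theorem 1.4. Li, Wang and Ye [LWY26] show that the maximum of several counters needs additive error polynomial in $1/\gamma$. Hence our results cannot follow from monotonicity and sensitivity alone. To our knowledge, the best previous purely additive bound for LIS was the generic $\widetilde O(m^{1/3})$ from periodic recomputation [JRSS23].

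**Increasing subsequences.** Uncrossing optimal solutions is a classical lattice argument [Top78], and the ordering of optimal path ensembles is a standard tool in last-passage percolation; see, for example, [DZ21]. The coupling in Lemma A.1 is the familiar one for Hammersley's process [AD95]. Our periodic compression of the table follows [GJKK07]. Bhatnagar and Linial [BL12] showed that one transposition can change many rows of the Robinson–Schensted shape. Lemma C.2 exhibits the same phenomenon with a prescribed pattern.

**Reconstruction attacks.** Our attack is a spectral version of those in [DN03, DY08]. Lower bounds for private graph distances also embed point–line incidences in optimal paths [CGK+23]. Digital lines built from the bit-reversal order come from Christ, Pálvölgyi and Stojaković [CPS12].

## 2 Preliminaries

A stream is a sequence $D=(e_1,\dots,e_m)\in([n]\cup\{\bot\})^m$, where $\bot$ is a null update. As in [GTZ26], two streams are *neighbors* if one is obtained from the other by replacing a letter with $\bot$. Throughout, $m,n\ge2$, $\varepsilon\in(0,1]$, $\delta\in[0,1/2]$ and $\beta\in(0,1/2]$. Tildes hide factors polylogarithmic in the parameters.

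**Definition 2.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all measurable sets $S$ of transcripts.

**Definition 2.2 (Chains).** A *chain* is a set of non-null positions whose letters strictly increase. Thus $G_k(D,I)$ is the largest size of a union of $k$ chains in $I$. We set $G_0=0$, and omit $I$ when it is the whole word.

Replacing $e_i$ by the lexicographically ordered pair $(e_i,-i)$ makes all letters distinct without changing the chains. Using $(e_i,i)$ instead extends our upper bounds to weakly increasing subsequences.

**Space model.** A word of memory holds a letter, a counter or a real noise sample, as in [GTZ26].

**Noise.** We use composition, group privacy and the following facts from [DR14].

- Adding $\operatorname{Lap}(\Delta_1/\varepsilon)$ to each coordinate of a vector of $\ell_1$-sensitivity $\Delta_1$ is $\varepsilon$-DP.
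- Adding Gaussian noise of standard deviation $2\Delta_2\sqrt{\ln(2/\delta)}/\varepsilon$ to each coordinate of a vector of $\ell_2$-sensitivity $\Delta_2$ is $(\varepsilon,\delta)$-DP.

If $Z\sim\operatorname{Lap}(b)$, then $\mathbb E e^{Z/2b}=4/3$. So a sum $\Sigma$ of at most $H$ independent copies satisfies
$$\Pr\big[|\Sigma|>2b(H+\ln(2/\beta))\big]\le\beta.\tag{1}$$

**Dyadic intervals.** For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $H=\lfloor\log_2m\rfloor+1$. For $t\le m$, the set $\mathcal P(t)$ of positive terms of $t,t^-,t^{--},\dots$ has size at most $H$. Each position lies in at most $H$ of the intervals $(t^-,t]$ with $t\le m$, because intervals of equal length are disjoint.

**AboveThreshold.** Given a threshold $T$ and $m$ queries of sensitivity $\Delta$, this primitive fires at most once and is $\varepsilon'$-DP. Let $a=(6\Delta/\varepsilon')\ln((m+1)/\beta')$. With probability $1-\beta'$, every query before it fires is at most $T+a$, and a query on which it fires is at least $T-a$. See [DR14] and [GTZ26, Appendix C].

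## 3 Framework and Analysis

Write $y_t^W=G_k(D,I_t^W)$ and $y_0^W=0$.

**Algorithm 1 (PrivateChains).** At each time $t$, for each $W\in\mathcal W$:

1. Draw independent noise $Z_t^W$. If $\delta=0$, use $\operatorname{Lap}(2krH/\varepsilon)$. Otherwise use a centered Gaussian of standard deviation $\sigma=2\sqrt{2krH\ln(2/\delta)}/\varepsilon$.
2. Release $\bar Y_t^W=y_t^W+\sum_{u\in\mathcal P(t)}Z_u^W$.

### 3.1 Privacy

For intervals, write $[a,b]\preceq[a',b']$ if $a\le a'$ and $b\le b'$. The next lemma bounds how often one update can start or stop mattering.

**Lemma 3.1 (Bounded alternation).** *Let $D'$ be obtained from $D$ by replacing $e_p$ with $\bot$, and let $d(I)=G_k(D,I)-G_k(D',I)\in\{0,1\}$. If $I_1\preceq\dots\preceq I_q$, then the ones in $d(I_1),\dots,d(I_q)$ form at most $k$ contiguous blocks.*

*Proof.* Assume that the letters are distinct.

*Ensembles.* A *track* is a nondecreasing function $\pi:[m]\to\mathbb R\cup\{\pm\infty\}$. An *ensemble* is a tuple $\Pi=(\pi_1\le\dots\le\pi_k)$ of pointwise ordered tracks. It *covers* a position $i$ if $\pi_j(i)=e_i$ for some $j$. Let $w(\Pi)$ be the number of positions of $D$ that it covers. The ensemble *fits* $[a,b]$ if all its tracks equal $-\infty$ before $a$ and $+\infty$ after $b$.

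The positions covered by one track form a chain. Conversely, a chain in $I$ defines a track whose value at $i\in I$ is the chain's most recent letter, or $-\infty$ if there is none. Sorting $k$ such tracks pointwise gives an ensemble that fits $I$ and covers exactly the union of the chains.

Hence $G_k(D,I)$ is the maximum of $w$ over ensembles fitting $I$. Moreover, $d(I)=0$ if and only if some optimal ensemble for $I$ misses $p$.

*Uncrossing.* Let $\Pi\vee\Pi'$ and $\Pi\wedge\Pi'$ be the trackwise maximum and minimum, which are again ensembles. If either $\Pi$ or $\Pi'$ covers $i$, then so does at least one of these two.

Suppose both cover $i$, say $\pi_j(i)=\pi'_{j'}(i)=e_i$ with $j\le j'$. Then $\pi'_j(i)\le e_i\le\pi_{j'}(i)$. So the maximum covers $i$ with track $j$, and the minimum covers it with track $j'$. Therefore
$$w(\Pi\vee\Pi')+w(\Pi\wedge\Pi')\ge w(\Pi)+w(\Pi').$$
If $\Pi$ fits $I$, $\Pi'$ fits $I'$ and $I\preceq I'$, then the maximum fits $I$ and the minimum fits $I'$. This proves:

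$(*)$ If $\Pi$ and $\Pi'$ are optimal for $I\preceq I'$, then $\Pi\vee\Pi'$ is optimal for $I$ and $\Pi\wedge\Pi'$ is optimal for $I'$.

*Counting blocks.* When $d(I)=0$, let $\tau(I)\in\{0,\dots,k\}$ be the largest number of tracks below $e_p$ at position $p$, over optimal ensembles for $I$ that miss $p$.

Let $I\preceq I''$ satisfy $d(I)=d(I'')=0$. Choose $\Pi$ attaining $\tau(I)$, and an optimal $\Pi''$ for $I''$ that misses $p$. By $(*)$, the ensemble $\Pi^*=\Pi\wedge\Pi''$ is optimal for $I''$. It misses $p$ and lies below $\Pi$, so $\tau(I'')\ge\tau(I)$.

Suppose equality holds, so that $\Pi$ and $\Pi^*$ both have exactly $\tau(I)$ tracks below $e_p$ at $p$. Let $I\preceq I'\preceq I''$, and let $\Pi'$ be optimal for $I'$. Applying $(*)$ twice shows that $(\Pi\wedge\Pi')\vee\Pi^*$ is optimal for $I'$. This ensemble lies between $\Pi^*$ and $\Pi$. At position $p$, its first $\tau(I)$ tracks are therefore below $e_p$ and the rest are above it. Thus $d(I')=0$.

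Add the empty intervals $[1,0]$ and $[m+1,m]$ at the two ends of the sequence; both have $d=0$. Along the zeros of the sequence, $\tau$ is nondecreasing, and it strictly increases across each block of ones. There are therefore at most $k$ blocks. ∎

**Lemma 3.2 (Privacy of PrivateChains).** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* By telescoping, $\bar Y_t^W=\sum_{u\in\mathcal P(t)}(y_u^W-y_{u^-}^W+Z_u^W)$. It suffices to bound the sensitivity of the vector $(y_u^W-y_{u^-}^W)_{u,W}$.

Fix neighbors as in Lemma 3.1 and a length $W$. Put $d_t=d(I_t^W)$ and $d_0=0$. Since $I_t^W\preceq I_{t+1}^W$, the binary sequence $(d_t)$ changes value at most $2k$ times. Coordinate $(u,W)$ changes by $d_u-d_{u^-}\in\{0,\pm1\}$, which is nonzero only if $(u^-,u]$ contains one of these times.

So at most $2kH$ coordinates change for each $W$. The $\ell_1$-sensitivity is at most $2krH$ and the $\ell_2$-sensitivity is at most $\sqrt{2krH}$. These are the values to which the noise is calibrated. ∎

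### 3.2 Accuracy

**Lemma 3.3.** *With probability $1-\beta$, all errors $|\bar Y_t^W-y_t^W|$ are at most*
$$\frac{4krH}{\varepsilon}\Big(H+\ln\frac{2m^2}\beta\Big)\ \text{ if }\delta=0,\qquad \sigma\sqrt{2H\ln\frac{2m^2}\beta}\ \text{ if }\delta>0.$$

*Proof.* Each error is a sum of at most $H$ independent noise variables. Apply (1) or the Gaussian tail bound, and take a union bound over the $rm\le m^2$ outputs. ∎

### 3.3 Main Result

*Proof of Theorem 1.1.* Privacy and accuracy follow from Lemmas 3.2 and 3.3. Since $\mathcal P(t)\setminus\{t\}\subseteq\mathcal P(t-1)$, only $H$ noise variables per window length need to be stored. ∎

For the prefix LIS, patience sorting gives an implementation with $O(F_m+\log m)$ words and $O(\log m)$ time per update.

## 4 Applications

Table 1 compares our guarantees with earlier ones.

| Reference | Privacy | Factor | Additive error | Space |
|---|---|---|---|---|
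| [BX16], as stated in [GTZ26] | $\varepsilon$ | $O(\log m)$ | $O(\log^{5/2}m/\varepsilon)$ | $O(m)$ |
| Recomputation [JRSS23] | $(\varepsilon,\delta)$ | $1$ | $\widetilde O(m^{1/3}/\varepsilon^{2/3})$ | $O(m)$ |
| [GTZ26] | $(\varepsilon,\delta)$ | $1\pm\gamma$ | $\widetilde O(1/(\varepsilon\gamma))$ | $\widetilde O(\sqrt m/(\sqrt\varepsilon\gamma))$ |
| Theorem 1.1 | $\varepsilon$ | $1$ | $O(\log^2m/\varepsilon)$ | $O(F_m+\log m)$ |
| Theorem 1.4 | $\varepsilon$ | $1\pm\gamma$ | $O(\log^2m/\varepsilon)$ | $\widetilde O(\sqrt{m/\gamma}+1/(\varepsilon\gamma^2))$ |

*Table 1: Tracking the prefix LIS with constant failure probability.*

**Corollary 4.1 (Optimal error).** *Fix $\varepsilon$, and let $n\ge m$ and $0\le\delta\le\varepsilon/4$. The optimal worst-case expected maximum error for $(\varepsilon,\delta)$-DP release of $F_1,\dots,F_m$ is*
$$\Theta\Big(\log^{3/2}m\cdot\sqrt{\min\{\log m,\log(1/\delta)\}}\Big).$$

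*Proof.* Algorithm 1 does not depend on $\beta$. Integrating the better of its two tail bounds gives the upper bound.

For the lower bound, encode bits $x_t$ by setting $e_t=t$ if $x_t=1$ and $e_t=\bot$ otherwise. Then $F_t$ is the running count. Put $L=\log(\varepsilon m)$. For $\varepsilon m$ larger than an absolute constant, [HL26, Theorem 1] shows that counting requires expected maximum error $\Omega\big(\varepsilon^{-1}L^{3/2}\sqrt{1+\min\{L,\log(\varepsilon/\delta)\}}\big)$. ∎

**Corollary 4.2 (Related statistics).** *For prefixes or for one window length, the distance to monotonicity can be tracked with $\varepsilon$-DP and error $O(\varepsilon^{-1}\log m\log(m/\beta))$. For distinct letters, the $k$th row of the Robinson–Schensted shape can be tracked with $(\varepsilon,\delta)$-DP and error $\widetilde O(\sqrt k/\varepsilon)$, for $\delta>0$.*

*Proof.* The distance to monotonicity is the number of letters in the window minus $G_1$, and the number of letters is a difference of two running counts. The $k$th row has length $G_k-G_{k-1}$ by Greene's theorem [Gre74]. In each case, split the privacy budget between the two terms. ∎

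**Corollary 4.3 (All windows).** *Fix $\varepsilon$ and $0<\delta\le\varepsilon/30$, and let $n\ge m$. The optimal error for tracking the LIS of all windows is $\Omega(m^{1/8}/\sqrt{\log m})$ and $\widetilde O(m^{1/3})$.*

*Proof.* For the lower bound, use Theorem 1.2 with $k=1$ and $r=\Theta(m^{1/4})$. For the upper bound, apply Theorem 1.1 to the multiples of $\lceil m^{1/3}\rceil$ and round each requested length down. Removing one position changes the LIS by at most one. ∎

We do not determine the exponent in Corollary 4.3, or the optimal dependence on $kr$ under pure privacy.

## References

- [AD95] D. Aldous, P. Diaconis. Hammersley's interacting particle process and longest increasing subsequences. *Probab. Theory Related Fields*, 1995.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
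- [BL12] N. Bhatnagar, N. Linial. On the Lipschitz constant of the RSK correspondence. *J. Combin. Theory A*, 2012.
- [BX16] L. Bonomi, L. Xiong. On differentially private longest increasing subsequence computation in data stream. *Trans. Data Privacy*, 2016.
- [CGK+23] J. Y. Chen, B. Ghazi, R. Kumar, P. Manurangsi, S. Narayanan, J. Nelson, Y. Xu. Differentially private all-pairs shortest path distances: improved algorithms and lower bounds. SODA 2023.
- [CPS12] T. Christ, D. Pálvölgyi, M. Stojaković. Consistent digital line segments. *Discrete Comput. Geom.*, 2012.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- [DN03] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
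- [DY08] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
- [DZ21] D. Dauvergne, L. Zhang. Disjoint optimizers and the directed landscape. arXiv:2102.00954.
- [FHO21] H. Fichtenberger, M. Henzinger, L. Ost. Differentially private algorithms for graphs under continual observation. ESA 2021.
- [GJKK07] P. Gopalan, T. S. Jayram, R. Krauthgamer, R. Kumar. Estimating the sortedness of a data stream. SODA 2007.
- [Gre74] C. Greene. An extension of Schensted's theorem. *Adv. Math.*, 1974.
- [GTZ26] N. Gogate, K. Tomashevsky, S. Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
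- [LWY26] B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. ICML 2026; arXiv:2608.20230.
- [SLM+18] S. Song, S. Little, S. Mehta, S. Vinterbo, K. Chaudhuri. Differentially private continual release of graph statistics. arXiv:1809.02575.
- [Top78] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

## A Releasing the Patience Sorting Table

A *table* is a nondecreasing function $h:\{0,\dots,n\}\to\mathbb Z$ with $h(0)=0$. Let $T_\bot$ be the identity, and for $e\in[n]$ define
$$(T_eh)(v)=\begin{cases}h(v)&v<e,\\ \max\{h(v),\,h(e-1)+1\}&v\ge e.\end{cases}$$
Then $h_0=0$ and $h_t=T_{e_t}h_{t-1}$. Write $\nabla h(v)=h(v)-h(v-1)$.

**Lemma A.1 (Two contractions).** *Each $T_e$ preserves pointwise order and commutes with adding a constant. For tables $h,h'$,*
$$\|T_eh-T_eh'\|_\infty\le\|h-h'\|_\infty,\qquad \|\nabla T_eh-\nabla T_eh'\|_1\le\|\nabla h-\nabla h'\|_1.$$
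*Moreover, $h\le T_eh\le h+1$ and $\|\nabla T_eh-\nabla h\|_1\le2$.*

*Proof.* The first sentence is immediate from the definition, and it implies the $\ell_\infty$ bound.

View $\nabla h$ as a multiset $P$ of letters. Let $w$ be its least element that is at least $e$, with $w=\infty$ if there is none. Then $T_e$ raises $h$ by one on $[e,w)$. Equivalently, it inserts $e$ into $P$ and removes $w$ if $w$ is finite. This proves the last sentence.

For the $\ell_1$ bound, the triangle inequality reduces us to comparing $P$ with $P+\{u\}$. If $u<e$ or $u\ge w$, both multisets undergo the same removal, and the results differ by $u$. Otherwise the larger multiset loses $u$, and the results differ by at most the element $w$. ∎

**The mechanism.** Let $H_n=\lfloor\log_2n\rfloor+1$. On a table $h$, the procedure Release does the following.

1. Add independent $\operatorname{Lap}(2HH_n/\varepsilon)$ noise to each difference $h(v)-h(v^-)$, for $v\in[n]$.
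2. Sum the noisy differences over $\mathcal P(v)$ to obtain $\hat h(v)$, and set $\hat h(0)=0$.
3. Return the table $v\mapsto\max_{u\le v}\lfloor\hat h(u)\rfloor$.

Starting from $\tilde h_0=0$, at time $t$ we publish
$$\tilde h_t=\operatorname{Release}\big(T_{e_t}\cdots T_{e_{t^-+1}}\tilde h_{t^-}\big).$$

*Proof of Theorem 1.3.* Fix neighbors that differ at position $p$, and condition on the tables published before time $t$. If $p\notin(t^-,t]$, the two inputs to Release are equal. Otherwise, by Lemma A.1, their increments differ by at most $2$ in $\ell_1$. The dyadic differences then differ by at most $2H_n$ in $\ell_1$, so this step has privacy loss at most $\varepsilon/H$. There are at most $H$ such steps, which proves $\varepsilon$-DP.

By (1) and a union bound, with probability $1-\beta$ every call to Release changes its input by at most
$$\eta=\frac{4HH_n}{\varepsilon}\Big(H_n+\ln\frac{2mn}\beta\Big)+1$$
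in $\ell_\infty$. Here we use that taking running maxima does not increase the distance to a nondecreasing function. Lemma A.1 now gives $\|\tilde h_t-h_t\|_\infty\le\|\tilde h_{t^-}-h_{t^-}\|_\infty+\eta$. The total error is at most $H\eta$. ∎

## B Sublinear Space

**Parameters.** Set
$$\alpha=\frac\gamma{24},\qquad N=\Big\lceil\frac{\ln(m+1)}\alpha\Big\rceil,\qquad B=\Big\lceil\max\Big\{\sqrt{\frac m\alpha},\ \frac{12N}{\varepsilon\alpha}\ln\frac{2N(m+1)}\beta\Big\}\Big\rceil.$$

**The rounded table.** For an integer $x\ge0$, let $g(x)$ be the largest power of two that is at most $\max\{1,x/B\}$. Let $\phi(x)$ be $x$ rounded down to a multiple of $g(x)$. The map $\phi$ is nondecreasing, is the identity below $2B$, and satisfies $x-x/B\le\phi(x)\le x$. It takes $O(B\log m)$ values on $[0,m]$.

We maintain a table $f$, initially zero. At time $t$ we apply $T_{e_t}$, and if $B$ divides $t$ we then apply $\phi$ to every entry. Let $M_t$ be the largest entry that $f$ has held up to time $t$.

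The table is stored as a list of jumps. It has $O(B\log m)$ jumps after each rounding, and each update adds at most one, so it always fits in $O(B\log m)$ words.

**Lemma B.1 (Rounded sensitivity).** *We have $(1-\alpha)F_t\le M_t\le F_t$. The nondecreasing statistic $q_t=\ln(1+M_t/B)$ has sensitivity at most $1/B$.*

*Proof.* By monotonicity, $f\le h_t$ at time $t$. Each of the at most $m/B$ roundings so far lowered entries by at most $F_t/B$, and by Lemma A.1 these losses are not amplified. Their sum is at most $mF_t/B^2\le\alpha F_t$.

Let $D'$ be $D$ with one letter nulled, and let $f'$ and $M_t'$ be its table and maximum. Fix $t$ and put $G=g(M'_t)$. We claim that $f'\le f\le f'+G$ throughout the first $t$ steps.

The tables are equal until the differing update, which creates a gap of at most $1\le G$. Common updates preserve the claim by Lemma A.1. For a rounding step, let $x\le M'_t$ be an entry of $f'$. Then $g(x)$ divides both $G$ and $g(x+G)$. So $\phi(x+G)$ is a multiple of $g(x)$ that is at most $x+G$, which gives $\phi(x+G)\le\phi(x)+G$. Since $\phi$ is nondecreasing, the claim is preserved.

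Consequently $M_t'\le M_t\le M_t'+1+M_t'/B$. Thus $1+M_t/B\le(1+1/B)(1+M_t'/B)$. ∎

**The mechanism.** We compute two private estimates.

1. Run the Laplace version of Algorithm 1 with $k=r=1$ and budget $\varepsilon/2$ on the values $\min\{M_t,B\}$. Call the result $X_t$.
2. For each $j\in[N]$, run AboveThreshold on $(q_t)$ with threshold $j\alpha$, sensitivity $1/B$ and budget $\varepsilon/(2N)$. Let $j_t$ be the largest index that has fired, or $0$ if none has. Set $U_t=B(e^{j_t\alpha}-1)$.

We release $X_t$ if $U_t\le B/2$, and $U_t$ otherwise.

*Proof of Theorem 1.4.* Rounding has no effect until the LIS reaches $2B$, so $\min\{M_t,B\}=\min\{F_t,B\}$. When a letter is nulled, this value drops by
$$\big(F_t(D)-F_t(D')\big)\cdot\mathbf 1[F_t(D')<B].$$
By Lemma 3.1, this is the indicator of one interval of time. The proof of Lemma 3.2 therefore shows that $(X_t)$ is $(\varepsilon/2)$-DP. By Lemma B.1 and composition, so is $(U_t)$.

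With probability $1-\beta/2$, every $X_t$ is within $O(\varepsilon^{-1}\log m\log(m/\beta))$ of $\min\{F_t,B\}$. By the choice of $B$, with probability $1-\beta/2$ every threshold test has error at most $\alpha$. Assume both events.

Since $q_t$ is nondecreasing and lies in $[0,N\alpha]$, we have $(j_t-1)\alpha\le q_t\le(j_t+2)\alpha$. Hence
$$|U_t-F_t|\le(e^{2\alpha}-1)(M_t+B)+\alpha F_t\le4\alpha(F_t+B)\le\tfrac16(F_t+B).$$
If $U_t\le B/2$, then $F_t\le B$, so $X_t$ has the stated additive error. Otherwise $F_t\ge2B/7$, so $|U_t-F_t|\le18\alpha F_t\le\gamma F_t$.

The space is $O(B\log m+N)=\widetilde O(\sqrt{m/\gamma}+1/(\varepsilon\gamma^2))$. ∎

## C Lower Bounds

Each construction starts from a fixed word with distinct letters, which can be replaced by their ranks in $[m]$. Every secret bit controls one position, which is nulled when the bit is zero. A *run* is an increasing word. The *direct sum* of several words concatenates them with each word entirely above the earlier ones. The *skew sum* places each word entirely below the earlier ones. Every $G_j$ is additive over direct sums.

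### C.1 Reconstruction

**Lemma C.1.** *Let $A\in\mathbb R^{Q\times N}$ and $\kappa>0$ satisfy $\|A^\top A-\kappa I\|_F^2\le\kappa^2N/100$. Suppose a $(1,1/10)$-DP algorithm, on every $z\in\{0,1\}^N$, outputs $y$ with $\|y-Az\|_\infty\le\rho$ with probability at least $9/10$. Then $\rho^2\ge\kappa N/(80Q)$.*

*Proof.* Let $z$ be uniform and put $u=z-\frac12\mathbf 1$. Let $U$ be the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\kappa/2$, and let $P_U$ be the projection onto it. The hypothesis gives $\operatorname{codim}U\le N/25$. Thus $4\,\mathbb E\|u-P_Uu\|_2^2\le N/25$.

The map $R=(A^\top A|_U)^{-1}P_UA^\top$ has range in $U$, and satisfies $RA=P_U$ and $\|R\|^2\le2/\kappa$. Put $\hat u=R(y-\frac12A\mathbf 1)$. When the algorithm is accurate,
$$\|\hat u-u\|_2^2\le\|u-P_Uu\|_2^2+2Q\rho^2/\kappa.$$
Guess $z$ from the signs of $\hat u$. Each wrong guess contributes at least $1/4$ to the left side. So the expected number of wrong guesses is at most $N/10+N/25+8Q\rho^2/\kappa$.

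On the other hand, fix all bits but one, and let $p_0,p_1$ be the probabilities of guessing that bit wrongly for its two values. Privacy gives $1-p_0\le ep_1+1/10$ and the symmetric inequality. Hence $(p_0+p_1)/2\ge0.9/(1+e)>0.24$. Comparing the two bounds gives $8Q\rho^2/\kappa\ge N/10$. ∎

### C.2 Prescribing the Influence of One Letter

**Lemma C.2.** *For every $Y\in\{0,1\}^{k\times\nu}$ there is a word $X(z)$ of length $\nu(k^2+k+1)$, with secret bits $z\in\{0,1\}^\nu$, such that*
$$G_j(X(z))=\nu c_j+(Yz)_j\quad\text{for }1\le j\le k,\qquad\text{where }c_j=j(2k+1-j).$$

*Proof.* By taking direct sums, it suffices to treat one column $(y_1,\dots,y_k)$ and one bit $z$.

Set $y_0=1$, $a_0=0$ and $a_j=a_{j-1}-\mathbf 1[y_j\ne y_{j-1}]$. Then $-j\le a_j\le0$, and $a_j$ is even exactly when $y_j=1$. The integer intervals $J_j=[a_j,a_j+2j-1]$ are nested, with $J_0=\emptyset$. Each $J_j$ has a unique partition into pairs of consecutive integers. That partition contains $\{0,1\}$ exactly when $y_j=1$.

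We describe the word by points (time, letter). For each $u\in J_j\setminus J_{j-1}$, place a run of length $k+1-j$ in a tiny neighborhood of
$$(u,-u)\ \text{ if $u$ is even},\qquad (u+2,\,2-u)\ \text{ if $u$ is odd}.$$
Place the secret letter at $(3/2,1/2)$.

Comparing coordinates shows that distinct runs $u,u'$ can share a chain exactly when $|u-u'|=1$. So a chain meets at most two runs. The secret letter lies between runs $0$ and $1$, and shares a chain with no other run.

The runs in $J_j$ are strictly longer than all others, and their total length is $c_j$. Thus $j$ chains cover at most $c_j$ non-secret letters. Equality is attainable, and it forces the chains to follow the unique pairing of $J_j$. In that case the secret letter can also be covered exactly when it is present and $\{0,1\}$ is a pair. Without equality, the chains cover at most $c_j$ letters in total. Hence $G_j=c_j+y_jz$. ∎

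**The pattern.** Let $\nu$ be the largest power of two with $2\nu\le k+1$, so $\nu>k/4$. Let $\mathsf H$ be a $\nu\times\nu$ Hadamard matrix whose first row is all ones, and put $Y'=(\mathbf 1\mathbf 1^\top+\mathsf H)/2$. From now on, $Y$ consists of $k-\nu$ zero rows followed by $Y'$.

Each row of $\mathsf H$ is twice the corresponding row of $Y'$ minus the first row of $Y'$. Estimates of $Y'z$ within $\rho$ therefore give estimates of $\mathsf Hz$ within $3\rho$.

### C.3 Digital Lines

Let $r$ be a power of two, and let $\operatorname{rev}$ be bit reversal on $\{0,\dots,r-1\}$. For $s\in[r]$, define
$$S_s=\{\ell:\operatorname{rev}(\ell)<s\},\qquad f_s(\ell)=|S_s\cap[0,\ell)|.$$
Let $K=\lceil800\ln(er)\rceil$, and let $\mathcal L$ be the set of multiples of $K$ in $[0,r)$. Then $|\mathcal L|\ge r/K$.

Define a matrix $A$ with rows indexed by integer pairs $(b,s)\in[0,2r)\times[r]$ and columns by $(x,\ell)\in[r,2r)\times\mathcal L$. Its entries are $\mathbf 1[x=b+f_s(\ell)]$.

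**Lemma C.3.** $\|A^\top A-rI\|_F^2\le r^3|\mathcal L|/100$.

*Proof.* For each column and each $s$, exactly one $b$ gives entry one. So the entry of $A^\top A$ at $(x,\ell),(x',\ell')$ counts the values $s$ with $f_s(\ell')-f_s(\ell)=x'-x$. Diagonal entries equal $r$, and the other entries with $\ell=\ell'$ vanish.

Let $d=|\ell'-\ell|\ge1$, and choose $i$ with $2^i\le d<2^{i+1}$. The quantity $|f_s(\ell')-f_s(\ell)|$ counts the elements of $S_s$ among $d$ consecutive integers. These integers contain every residue modulo $2^i$, so their reversals meet every aligned interval of length $r/2^i$. The count is nondecreasing in $s$, and it therefore takes any given value for at most $2r/2^i\le4r/d$ values of $s$.

For fixed $(x,\ell)$ and $\ell'$, the entries sum to at most $r$ over $x'$, so their squares sum to at most $4r^2/d$. Summing over $\ell'$, each row of $A^\top A-rI$ has squared norm at most
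$$2\sum_{a=1}^r\frac{4r^2}{aK}\le\frac{8r^2\ln(er)}K\le\frac{r^2}{100}.$$
There are $r|\mathcal L|$ rows. ∎

### C.4 The Hard Stream

Call $-1,0,\dots,r$ *layers*. Put $\Lambda=4k^3r$ and assign weights
$$w_{-1}=w_r=\Lambda(r+1),\qquad w_\ell=\Lambda(r-\operatorname{rev}(\ell))\quad(0\le\ell<r).$$
All weights are positive multiples of $\Lambda$. The $s+2$ layers in $S_s^+=S_s\cup\{-1,r\}$ are strictly heavier than all others.

We use two kinds of words.

- The *edge* $(x,\ell)$ is the skew sum of $k$ runs of length $w_\ell$.
- For $\ell\in\mathcal L$, the *site* $(x,\ell)$ is $X(z_{x,\ell})$. The vector $z_{x,\ell}\in\{0,1\}^\nu$ is secret if $x\in[r,2r)$, and zero otherwise.

The block $E_x$ lists the edges $(x,\ell)$ by decreasing $\ell$. The block $V_x$ lists the sites $(x,\ell)$ by increasing $\ell$. The stream is
$$D=E_{-1}V_0E_0V_1E_1\cdots V_{3r}E_{3r}.$$
It has length $O(k^4r^4)$, and we pad it with nulls to length $m$.

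An edge or site $(x,\ell)$ has *height* $\ell-x$. Letters of different words are ordered by height, with the later word higher in case of a tie. Thus a chain can pass from one word to a later word exactly when the height does not decrease.

For $b\in[0,2r)$, $s\in[r]$ and $j\in[k]$, let $I(b,s,j)$ be the window consisting of

- the last $j$ runs of $E_{b-1}$, which lie in layer $-1$;
- the blocks $V_bE_b\cdots E_{b+s}V_{b+s+1}$;
- the first $k-j$ runs of $E_{b+s+1}$, which lie in layer $r$.

Since $w_{-1}=w_r$, its length depends only on $s$. So these windows have just $r$ different lengths.

**Lemma C.4.** *With $C_s=k\sum_{\ell\in S_s^+}w_\ell$,*
$$G_k(D,I(b,s,j))=C_s+\sum_{\ell\in\mathcal L}\Big[G_j\big(X(z_{b+f_s(\ell),\ell})\big)+G_{k-j}\big(X(z_{b+1+f_s(\ell),\ell})\big)\Big].$$

*Proof.* A chain meets at most one run in each block $E_x$. The layers of the edges that it meets strictly increase, and it meets at most one site in each layer. Consequently, $k$ chains cover at most $k|\mathcal L|\nu(2k+1)<\Lambda$ site letters.

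The $k$ chains meet at most $k$ edge runs in each layer. Counting by blocks, they meet at most $j+k(s+1)+(k-j)=k(s+2)$ edge runs in the window. So they cover at most $C_s$ edge letters. They cover at most $C_s-\Lambda$ edge letters unless they meet exactly $k$ runs in each layer of $S_s^+$.

The value $C_s$ is attained by chains of two types. Chains of the first type, of which there are $j$, take the layers of $S_s^+$ in increasing order from $E_{b-1},\dots,E_{b+s}$. The other $k-j$ chains take them from $E_b,\dots,E_{b+s+1}$.

Since sites contribute less than $\Lambda$, an optimal family must meet $k$ runs in each layer of $S_s^+$. All the counts above are then tight. Each chain meets every layer of $S_s^+$, each of the $s+1$ complete edge blocks, and exactly one partial block. So every optimal family consists of $j$ chains of the first type and $k-j$ of the second.

A site $(x,\ell)$ can follow an edge $(x-1,\ell')$ exactly when $\ell>\ell'$. It can precede an edge $(x,\ell'')$ exactly when $\ell\le\ell''$. Hence chains of the first type can use precisely the sites $(b+f_s(\ell),\ell)$, and chains of the second type precisely the sites $(b+1+f_s(\ell),\ell)$. These two sets of sites are disjoint, and a chain can use all the sites available to it. Optimizing inside each site gives the formula. ∎

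### C.5 Proof of Theorem 1.2

We first treat $(1,1/10)$-DP mechanisms with error $\rho$.

**Windows.** We may round $r$ down to a power of two, since adding window lengths only makes the task harder. Take $j>k-\nu$ in Lemma C.4. Then $k-j\le\nu-1\le k-\nu$, so the terms $G_{k-j}$ do not depend on the secrets. After subtracting known constants, the mechanism's answers estimate $(A\otimes Y')z$ within $\rho$. They therefore estimate $(A\otimes\mathsf H)z$ within $3\rho$.

The matrix $A\otimes\mathsf H$ has $Q=2r^2\nu$ rows and $N=r|\mathcal L|\nu$ columns, and its Gram matrix is $A^\top A\otimes\nu I$. With $\kappa=r\nu$, Lemma C.3 gives
$$\|A^\top A\otimes\nu I-\kappa I\|_F^2=\nu^3\|A^\top A-rI\|_F^2\le\frac{\kappa^2N}{100}.$$
Lemma C.1 now yields
$$9\rho^2\ge\frac{\kappa N}{80Q}=\frac{|\mathcal L|\nu}{160}=\Omega\Big(\frac{kr}{\log(2r)}\Big).$$

**Prefixes.** Take the skew sum of $X(z)$ followed by $k-1$ runs of length $R=\nu(2k+1)$. This word has length $O(k^3)$. Every chain lies in a single summand, and an extra chain in $X(z)$ gains at most $G_1(X(z))\le R$ letters.

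So after $k-j$ of the runs have arrived, $G_k$ equals $(k-j)R+G_j(X(z))$. The answers thus estimate $\mathsf Hz$ within $3\rho$. Lemma C.1 with $Q=N=\kappa=\nu$ gives $9\rho^2\ge\nu/80=\Omega(k)$.

**General $\varepsilon$.** Let $g=\lfloor1/\varepsilon\rfloor$. Before padding, replace every letter by a run of $g$ letters and every null by $g$ nulls. This multiplies the stream length, the window lengths and all the values of $G_k$ used above by $g$.

Each secret bit now controls $g$ positions. By group privacy, an $(\varepsilon,\varepsilon/30)$-DP mechanism is $(1,e/30)$-DP in the secret bits, and $e/30<1/10$. The preceding bounds therefore apply to $\rho/g$, which proves both parts of the theorem. ∎
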